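# The Exact Regret of Multi-Agent Bandits with Collisions and Private Activation Periods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiplayer bandits with collisions in the periodic model of Zhou, Wang, Yang and Gao (2025), where each agent acts only at the multiples of its own period. We ask how the optimal regret depends on the arithmetic of the periods, and whether agents need to know one another's periods. For Bernoulli rewards we determine the optimal regret up to $o(\log T)$, uniformly over all period vectors. It is an explicit expression in the least common multiples of subsets of the periods. The lower bound holds when all periods are public, and a deterministic algorithm attains it when each agent knows only its own. For fixed periods the formula gives the synchronous constant. This settles the optimality question left open in that work and disproves the lower bound stated there. For long periods, decentralization has a first-order price, which we compute exactly.

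## 1 Introduction

In a multi-agent multi-armed bandit (MMAB) with collisions, $M$ agents share $K>M$ arms, and agents that pull the same arm together earn nothing. The synchronous case is well understood. With means $\mu_1>\dots>\mu_K$, a central controller needs regret $c^*\log T+o(\log T)$, where

$$c^*=\sum_{k>M}\frac{\mu_M-\mu_k}{\mathrm{kl}(\mu_k,\mu_M)}$$

(Anantharam, Varaiya and Walrand 1987). Agents that communicate only through collisions attain the same constant (Wang et al. 2020).

Radio devices, however, run on different duty cycles. Zhou et al. (2025) model this by activating agent $b$ at the multiples of a period $\theta_b$. Their algorithm is given the whole schedule and communicates at multiples of $\Lambda$, the least common multiple of all periods. They leave the design of an optimal algorithm open.

The number $\Lambda$ is hard to regard as a constant: for the periods $1,\dots,30$ it exceeds $10^{12}$. Long before round $\Lambda$, agents meet in small groups, at times dictated by the common factors of their periods. This suggests a sharper question.

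*What is the optimal regret as a joint function of the horizon and the periods, and what does it cost to keep the periods private?*

**Table 1.** Group regret under periodic activation. The quantity $V$ is defined in (1).

| Algorithm | Periods | Schedule known to an agent | Regret | Optimal |
|---|---|---|---|---|
| `DPE1` (Wang et al. 2020) | all equal to 1 | all of it | $c^*\log T+o(\log T)$ | yes |
| Zhou et al. (2025) | arbitrary | all of it | $O(\log T+\Lambda\log\log T)$ | left open |
| `LastDigit` (ours) | arbitrary | its own period | $V+O((\log T)^{0.9})$ | yes, uniformly in the periods |

Our contributions are the following.

**(i)** We give an algorithm, `LastDigit`, with regret at most $V+O((\log T)^{0.9})$. The remainder does not depend on the periods. Agents assign a role to each round using its last nonzero digit in a prime base, which lets them communicate without knowing each other's schedules.

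**(ii)** We prove the matching lower bound $V-o(\log T)$, even for public periods. Privacy of the periods is therefore free to first order.

**(iii)** We derive the consequences of the formula. Asynchrony changes the synchronous leading term by only $O(\log\Lambda)$. Decentralization is free when the shortest period divides the others. In general it is costly, and with three agents it can multiply the regret by an arbitrarily large factor.

## 2 Related Work

Communication by forced collisions was introduced with `SIC-MMAB` (Boursier and Perchet 2019). In `DPE1` (Wang et al. 2020), one agent explores, and it does so in place of the worst optimal arm. We use both ideas. We also use KL confidence intervals (Garivier and Cappé 2011), and we form a cheap guess before verifying it, as in Jin et al. (2021). The lower bound rests on the change of measure of Lai and Robbins (1985).

Agents with different action rates were studied without collisions by Yang et al. (2021) and Chen et al. (2023). The periodic model with collisions is due to Zhou et al. (2025), the closest earlier work. Other asynchronous collision models use random activations (Richard, Boursier and Perchet 2023; Arroues-Paykin, Boursier and Perchet 2026) or arrivals and departures (Fan et al. 2025). Their results do not cover periodic activation.

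Two effects in our formula have precedents. First, an arm that is optimal for some agent can be explored for free (Wang et al. 2023). Second, Liu, Chen and Zhang (2015) showed that isolated agents duplicate their exploration, so that the regret depends on the logarithms of the communication times. Their agents are synchronous, never collide, and all share data at prescribed rounds. Here the groups that can communicate and the price of exploration both change over time, and agents must discover both.

The colouring of integers by their last nonzero digit comes from Ramsey theory (Rado 1933). We do not know of an earlier use of it in bandit problems.

## 3 Model

There are $M\ge2$ agents and $K>M$ arms with common labels. Rewards are independent and Bernoulli, with distinct means in $(0,1)$. In the analysis we number the arms so that $\mu_1>\dots>\mu_K$. The agents do not know this order. We write $\mathrm{kl}$ for the Bernoulli relative entropy, $\log^+=\max\{\log,0\}$ and $L=\log T$.

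The agents active in round $t\ge1$ are $\mathcal M(t)=\{b\in[M]:\theta_b\mid t\}$. Each pulls an arm and learns whether it collided. If it did not, it receives a reward, which we call an *observation*. Agent $b$ knows $M$, $K$, $T$, its index $b$ and its period $\theta_b$. It therefore knows $t$ whenever it acts.

Let $B_t$ be the set of arms pulled by exactly one agent. The group regret is

$$R(T)=\sum_{t\le T}\Big(\sum_{k\le|\mathcal M(t)|}\mu_k-\sum_{k\in B_t}\mu_k\Big).$$

For a nonempty set $S$ of agents, let $\ell(S)=\mathrm{lcm}(\theta_b:b\in S)$. This is the first round in which all of them are active. Write $\ell(b,c)=\ell(\{b,c\})$ and $\Lambda=\ell([M])$. For a nonempty $C\subseteq[M]$, with $\min\emptyset=\infty$, put

$$\ell_i(C)=\min_{S\subseteq C,\ |S|=i}\ell(S),\qquad \tau_j(C)=\min\Big\{T,\ \ell_{j+1}(C),\ \min_{b\in C,\,c\notin C}\ell(b,c)\Big\}.$$

For $j<k$ define

$$d_{j,k}(C)=\max_{i\le j}\frac{\log^+\big(\tau_j(C)/\ell_i(C)\big)}{\mathrm{kl}(\mu_k,\mu_i)}.$$

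Our formula is

$$V=\sum_{1\le j<k\le K}(\mu_j-\mu_{j+1})\ \max_{\mathcal P}\sum_{C\in\mathcal P}d_{j,k}(C),\tag{1}$$

where $\mathcal P$ ranges over the partitions of $[M]$. Let $V_{\rm c}$ be the same sum with $\mathcal P=\{[M]\}$ in every term.

To interpret (1), note that before round $\tau_j(C)$ the group $C$ has met no outsider and has never had more than $j$ active members. It has had about $\tau_j(C)/\ell_i(C)$ rounds with at least $i$ active members. To omit arm $k$ safely in those rounds, it needs $d_{j,k}(C)$ observations of that arm. A pull of arm $k$ with $m<k$ active agents costs at least $\sum_{m\le j<k}(\mu_j-\mu_{j+1})$, so each of these observations pays the $j$-th term.

## 4 Algorithms

An agent that collides in round $t$ knows that the other party will be present at every multiple of $t$. `LastDigit` holds a conversation at some of those multiples. A colouring of the rounds ensures that conversations never overlap and that their signals never start new conversations.

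The parameters are

$$s=\lceil L^{0.5}\rceil,\quad g=L^{0.7},\quad n_0=\lceil L^{0.8}\rceil,\quad q=\lceil L^{0.9}\rceil,\quad n_1=\lceil L^2\rceil,\quad \rho=M^2+2.$$

We also use a prime $p>\rho$ with $p=O((\log L)^2)$, chosen in Section 4.2, and set $P=p^2$.

The *colour* $\chi(t)$ is the last nonzero digit of $t$ in base $p$. It satisfies $\chi(tt')\equiv\chi(t)\chi(t')\pmod p$. Time is organized as follows.

- *Epoch* $h\ge0$ consists of the rounds in $[P^h,P^{h+1})$. It is a *work epoch* if $h$ is a positive multiple of $s$.
- The *triggers* of epoch $h$ are the rounds of colour 1 in $[P^h,pP^h)$.
- The *session* of a trigger $t$ consists of the *slots* $tu$, for the primes $u<p$.
- Rounds of colour 4 are available for exploration.

The slot $tu$ has colour $u$ and lies in the epoch of $t$. Hence sessions are pairwise disjoint, and they contain no trigger and no round of colour 4.

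An agent *shouts* on arm $k$ by deliberately pulling $k$ at a trigger. The *participants* of a session are the agents that shouted or collided at its trigger. A session delivers a message from every participant to every other, and it gives each shouting agent an observation of its chosen arm.

### 4.1 Test-Based Learning Policy

Agent $b$ maintains the following state, which changes only between epochs.

**Schedule estimates.** For each $c<b$ it keeps an estimate $\hat\ell_b(c)$ of $\ell(b,c)$, initially 0. For a multiple $t$ of $\theta_b$, let

$$\mathcal M_b(t)=\{b\}\cup\{c<b:\hat\ell_b(c)\mid t\}.$$

The *level* of $b$ is $|\mathcal M_b(t)|$. It estimates the *rank* $|\mathcal M(t)\cap[b]|$. Let $\hat\lambda_{b,i}$ be the least positive multiple of $\theta_b$ at which the current estimates give level at least $i$, or $\infty$ if there is none. In epoch $h$, put

$$x_{b,i}=\log^+\big(P^{h+1}/\hat\lambda_{b,i}\big),\qquad \omega_b=\max\{i:\hat\lambda_{b,i}\le P^h\}.$$

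**Ranking.** It keeps an ordering $\sigma_b$ of the arms, initially arbitrary. At level $i$ its *default arm* is $\sigma_b(i)$.

**Records.** Its own record for arm $k$ is the number and the sum of its observations of $k$, counting only the first $n_1$. A record with count $n_1$ is *full*. The agent also stores the longest record it has received for each other agent and arm. Pooling its stored records gives a count $N_b(k)$, a mean $\hat\mu_b(k)$ and intervals

$$I_k(x)=\{\nu\in[0,1]:N_b(k)\,\mathrm{kl}(\hat\mu_b(k),\nu)\le x\}.$$

**Demands.** After an initial pilot has produced estimates $\tilde\mu_b$, its demand for the arm $k=\sigma_b(r)$ is

$$D_b(k)=\max_{i<r}\frac{x_{b,i}}{\mathrm{kl}\big(\tilde\mu_b(k),\tilde\mu_b(\sigma_b(i))\big)},$$

rounded up and truncated at $n_1$. Empty maxima are 0, and a zero denominator gives $n_1$. The agent keeps the largest values $\hat D_b(k)$ and $\hat\omega_b$ of these demands and of $\omega$ that it has computed or received. Both start at 0.

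The **test** of agent $b$ passes if, for every $i$ with $x_{b,i}>g$, every $r\le i$ and every $r'>r$,

$$I_{\sigma_b(r)}(x_{b,i}+g)\ \text{ lies strictly above }\ I_{\sigma_b(r')}(x_{b,i}+g).$$

**Algorithm 1: `LastDigit`, for agent $b$ in one epoch.**

1. Refresh the agent's own records.
2. *Pilot.* At the first $Kn_0$ triggers at which it is ever active, the agent shouts $n_0$ times on each arm. The pilot lasts until the end of the epoch containing the last of these triggers. Then $\tilde\mu_b(k)$ is set to the mean of its first $n_0$ observations of $k$, and $\sigma_b$ sorts these means in decreasing order. Steps 3–5 are skipped during the pilot.
3. Raise $\hat\omega_b$ and $\hat D_b(k)$ to $\omega_b$ and $D_b(k)$ where the latter are larger.
4. *Rescue.* Run the test, unless it has failed before. If it fails, skip step 5 and shout $n_1$ times on each arm at the agent's first $Kn_1$ triggers of this epoch. At the end of the epoch, sort $\sigma_b$ permanently by the means of its first $n_1$ observations.
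5. In a work epoch, do the following as far as distinct suitable rounds exist in the epoch.
   - *Calls.* For each $c$ with $\hat\ell_b(c)\ne0$, choose a trigger $t$ divisible by $\hat\ell_b(c)$ and shout on $\sigma_b(|\mathcal M_b(t)\cap[c]|)$.
   - *Batches.* If $\omega_b=\hat\omega_b$, consider each arm $k$ outside the first $\omega_b$ positions of $\sigma_b$. If $N_b(k)<\hat D_b(k)+q$, pull $k$ at $q$ multiples of $\hat\lambda_{b,\omega_b}$ of colour 4.
6. Follow the protocol of Section 4.2 in every session in which the agent participates. In all remaining rounds, pull the default arm.
7. At the end of the epoch, merge the messages received.

### 4.2 Period-Free Communication Protocol

The message of participant $a$ in the session of $t$ starts with a bit 1, which announces its presence. It continues with $\mathcal M_a(t)$, $\hat\omega_a$, $\hat D_a$ and all records stored by $a$. Messages have a fixed length of $O(\log L)$ bits. The slots are divided into blocks in a fixed order.

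**Bit blocks.** Each ordered pair $(a,b)$ of distinct agents and each bit position has $K\rho$ slots. If $b$ participates, it pulls every arm $\rho$ times in a fixed order. If $a$ participates and its bit is 1, it pulls the same sequence. All other pulls are default pulls. Agent $b$ decodes 1 exactly when it collides in every slot of the block.

**Sampling blocks.** Each agent $b$ and arm $k$ has $\rho$ slots. If $b$ participates, it pulls $k$. All other participants pull an arm different from $k$.

This uses $O(\log L)$ slots. We take $p$ to be the least prime above $\rho$ with that many primes below it. Chebyshev's estimate gives $p=O((\log L)^2)$.

To merge a message from $a$, agent $b$ keeps the longer records and the larger values of $\hat\omega$ and $\hat D$. For every $c\in\mathcal M_a(t)$ with $c<b$, it also sets

$$\hat\ell_b(c)\leftarrow\gcd(\hat\ell_b(c),t).$$

No period is ever transmitted. Sending one in binary could take order $\log T$ bits, which would affect the leading constant.

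### 4.3 Theoretical Analysis

**Theorem 1.** *For every instance there are constants $A$ and $T_0$, depending only on $\mu$, $K$ and $M$, such that for all $T\ge T_0$ and all positive integer periods, `LastDigit` satisfies*

$$\mathbb E[R(T)]\le V+A(\log T)^{0.9}.$$

*If all agents can also communicate over a free channel, the same bound is attainable with $V_{\rm c}$ in place of $V$.*

**Proof Sketch of Theorem 1.** Levels never exceed ranks. If an agent underestimates its rank, two active agents therefore share a level and collide. Sessions at two coprime multiples of a meeting time reveal that time as a greatest common divisor. This makes the cost of learning the schedule of lower order.

On typical runs the pilots rank the arms correctly. Calls spread the records through each connected group, and the group buys observations only as needed and only in its most crowded rounds. These batches cost $V+O(q)$. The test limits the damage on the remaining runs. Section 7.1 gives the full proof.

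**Remark.** The theorem identifies the leading term. We have not optimized $A$ or $T_0$, which are very large in terms of $M$, and we make no claim about practical performance.

## 5 Optimality and the Price of Decentralization

Let the periods be any function of $T$. Consider algorithms, one for each $T$, that may know all periods and share randomness. Call them *uniformly efficient* if $\mathbb E[R(T)]\le T^{o(1)}$ on every instance. `LastDigit` has this property because $V=O(\log T)$.

**Theorem 2.** *On every instance, uniformly efficient algorithms satisfy*

$$\mathbb E[R(T)]\ge V-o(\log T).$$

*With a free channel, the same bound holds with $V_{\rm c}$ in place of $V$.*

Thus $V$ and $V_{\rm c}$ are the optimal decentralized and centralized regrets, up to $o(\log T)$.

**Theorem 3.** *The formula has the following properties.*

**(i) Short cycles.** *$V=c^*\log T+O(\log\Lambda)$, with a constant depending only on $\mu$, $K$ and $M$.*

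**(ii) Divisible periods.** *If the shortest period divides all others, then $V=V_{\rm c}$.*

**(iii) Price of decentralization.** *Let $M=2$, $\theta_1\le\theta_2$ and $\alpha=\theta_1/\gcd(\theta_1,\theta_2)$. For all $T\ge\alpha\Lambda$,*

$$V-V_{\rm c}=(\mu_1-\mu_2)\sum_{k\ge2}\frac{\log\alpha}{\mathrm{kl}(\mu_k,\mu_1)}.$$

*For $M=3$, periods $(n,n,n+1)$ and $T=n^4$, the quantity $\inf_{n\ge2}V/V_{\rm c}$ is unbounded over instances with $K=4$.*

**(iv) The second arm.** *For $T\ge\Lambda$, the term $k=2$ of $V$ equals*

$$\frac{\mu_1-\mu_2}{\mathrm{kl}(\mu_2,\mu_1)}\,F,\qquad F=\sum_b\min_{c\ne b}\log\frac{\ell(b,c)}{\theta_b}.$$

*Moreover $F\le\frac{\lfloor M^2/4\rfloor}{M-1}\log\Lambda$, and this constant is the best possible.*

For example, agents with periods $n$ and $n+1$ meet about $\sqrt T$ times when $T=n^4$. By (iii), they still lose $\Theta(\log T)$ against a central controller.

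Part (i) contradicts Theorem 2 of Zhou et al. (2025). For periods $(1,2)$ and three arms, that theorem asserts

$$\liminf_{T\to\infty}\frac{\mathbb E[R(T)]}{\log T}\ge\frac1{\mu_1-\mu_2}+\frac1{\mu_2-\mu_3}.$$

The optimal constant for Bernoulli rewards is $(\mu_2-\mu_3)/\mathrm{kl}(\mu_3,\mu_2)$, which does not involve $\mu_1$. The asserted bound therefore fails by an unbounded factor as $\mu_1\downarrow\mu_2$. The reason is that arm 2 is observed for free in every even round. Part (iv) gives its actual cost.

This contradiction does not depend on knowing $T$. Restarting `LastDigit` with even horizons satisfying $\log T_{m+1}\sim(\log T_m)^2$ gives a horizon-free algorithm. Its regret is $O(\log^2T)$ at all times, and its $\liminf$ is at most $c^*$.

## 6 Conclusion

We determined the optimal regret of periodic MMAB with collisions, uniformly in the periods, and showed that it can be attained with private periods. The formula depends on the schedule only through the first meeting times of sets of agents. Our results assume Bernoulli rewards with distinct means, distinct agent indices, a known horizon and a common time origin. Unknown phase offsets are a natural next case, since multiples of a meeting time then need not be meeting times.

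## 7 Supplementary Materials

We use four standard facts from Lattimore and Szepesvári (2020, Chapters 10, 14 and 15).

- Pinsker's inequality: $\mathrm{kl}(x,y)\ge2(x-y)^2$.
- Chernoff's bound: the mean $\bar X$ of $n$ independent Bernoulli($\nu$) variables satisfies $\mathbb P(n\,\mathrm{kl}(\bar X,\nu)\ge z)\le2e^{-z}$.
- The Bretagnolle–Huber inequality: $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12\exp(-\mathrm{KL}(\mathbb P,\mathbb P'))$.
- The chain rule: if two instances differ only in arm $k$, the divergence between the laws of a learner's history is the expected number of observations of $k$ times $\mathrm{kl}(\mu_k,\mu_k')$.

### 7.1 Proof for `LastDigit`

Throughout, $T$ is large in terms of $\mu$, $K$ and $M$. Implied constants depend only on these, and $\tilde O$ also hides powers of $\log L$. We consider the epochs that begin by round $T$ and let the last one finish, which can only increase the regret. Let $\lambda_{b,i}$ be the first round in which $b$ is active with rank at least $i$, or $\infty$ if there is none.

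Within a given epoch, call $m$ *regular for* $t$ if every period and every nonzero estimate $\hat\ell_b(c)$ that divides $tm$ also divides $t$. In that case $\mathcal M(tm)=\mathcal M(t)$, and $\mathcal M_b(tm)=\mathcal M_b(t)$ for every active $b$.

**Lemma 4.**

(a) *For each colour and each positive integer $y$, the interval $[P^h,pP^h)$ contains at least $\lfloor P^h/(2y)\rfloor$ multiples of $y$ of that colour.*

(b) *In a set of pairwise coprime integers, at most $M^2$ are not regular for $t$.*

*Proof.* (a) The product $ym$ has the required colour for all $m$ in one nonzero residue class modulo $p$. The multiplier $m$ ranges over an interval of length $(p-1)P^h/y\ge pP^h/(2y)$.

(b) If $y$ divides $tm$ and $tm'$ with $\gcd(m,m')=1$, then $y\mid t$. So each of the at most $M^2$ periods and estimates makes at most one element irregular. ∎

A test can fail only if $P^{h+1}/\theta_b>e^g$. By Lemma 4(a), a rescue therefore has the $Kn_1$ triggers it needs.

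**Lemma 5.** *In every session, each participant correctly decodes the set of participants and their messages. An agent that shouted on arm $k$ obtains an observation of $k$. At all times, $\hat\ell_b(c)$ is a multiple of $\ell(b,c)$.*

*Proof.* Let $t$ be the trigger. By Lemma 4(b), any $\rho$ slots include one whose prime is regular for $t$. In that slot, the active agents and their default arms are the same as at $t$.

Consider a bit block with participating receiver $b$. If $a$ participates and sends 1, then $b$ collides in every slot. Otherwise all agents other than $b$ pull default arms. Since $K>M$, some arm is nobody's default at $t$, and $b$ pulls it without collision in a regular slot. Thus every bit, including the presence bit, is decoded correctly.

Suppose $b$ shouted on $k$. A nonparticipant in $\mathcal M(t)$ pulled its default arm at $t$ without collision, so that arm is not $k$. Hence $b$ is alone on $k$ in a regular slot of its sampling block.

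Finally, by induction over epochs, every transmitted set $\mathcal M_a(t)$ is contained in $\mathcal M(t)$. So $\hat\ell_b(c)$ is either 0 or a greatest common divisor of rounds in which $b$ and $c$ were both active. ∎

In particular, levels never exceed ranks, and $\hat\lambda_{b,i}\ge\lambda_{b,i}$.

Call a trigger *spoiled* if some active agent $b$ shouts there, or has a level $i$ with $\sigma_b(i)\ne i$. Given a positive integer $y$, call a pair $c<b$ in $\mathcal M(y)$ *settled* if $\hat\ell_b(c)\mid y$. Settled pairs remain settled.

**Lemma 6.** *Suppose epoch $h$ has at most $X$ spoiled triggers, where $X$ is an integer, and $P^h\ge2\rho\,\rho!\,(X+1)\,y$. If some pair is unsettled at the start of the epoch, a new pair is settled at its end.*

*Proof.* Consider the integers $m$ with $m\equiv1\pmod{\rho!}$ and $\chi(y)m\equiv1\pmod p$. They form a progression of difference $p\,\rho!$. For at least $\lfloor P^h/(2\rho!\,y)\rfloor\ge\rho(X+1)$ consecutive terms, $ym$ is a trigger of the epoch. Some $\rho$ consecutive terms therefore give unspoiled triggers.

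These terms are pairwise coprime. Indeed, a prime dividing two of them divides their difference, so it equals $p$ or is at most $\rho$. No such prime divides any term. By Lemma 4(b), two of the terms, $m$ and $m'$, are regular for $y$.

At both $ym$ and $ym'$, the active set is $\mathcal M(y)$ and agent $b$ has level $|\mathcal M_b(y)|$. Every level is at most the corresponding rank, and an unsettled pair makes one level strictly smaller. The levels therefore sum to less than $1+\dots+|\mathcal M(y)|$, so two agents $a<b$ have the same level $i$. They pull arm $i$ at both triggers and participate in both sessions.

The set $\mathcal M_a(y)$ contains $i$ agents below $b$, whereas $\mathcal M_b(y)$ contains only $i-1$. Choose $c\in\mathcal M_a(y)\setminus\mathcal M_b(y)$. The pair $c<b$ was unsettled. After merging, $\hat\ell_b(c)$ divides $\gcd(ym,ym')=y$. ∎

We control all randomness through one variable. Draw in advance an independent reward sequence for each agent and arm, and let observations read these sequences in order. For an arm $k$, pool a prefix of length at most $n_1$ from each agent's sequence, obtaining $N\ge1$ samples with mean $\hat\mu$. Let $Z$ be the maximum of $N\,\mathrm{kl}(\hat\mu,\mu_k)$ over all arms and all choices of prefixes. By the Chernoff and Pinsker inequalities,

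$$\mathbb P(Z\ge z)\le2K(n_1+1)^Me^{-z},\qquad |\hat\mu-\mu_k|\le\sqrt{Z/(2N)}.\tag{2}$$

Every mean used by the algorithm is of this form.

Call a round *faulty* if some active agent of rank $i$ has a default arm other than $i$.

**Lemma 7.** *Suppose $Z\le2L$, and let $Y=\max\{1,e^{Z-g}\}$. There is $H=\tilde O(n_0+Y)$ with the following properties.*

(a) *If $P^h\ge H\theta_b$, the pilot of $b$ is over before epoch $h$. If $c<b$ and $P^h\ge H\ell(b,c)$, then $\hat\ell_b(c)=\ell(b,c)$ in epoch $h$.*

(b) *The number of faulty rounds is $\tilde O(n_0+Y)$.*

*Proof.* By Lemma 4(a), the pilot of $b$ ends before round $H_0\theta_b$, where $H_0=2Kn_0P^2$. By (2), every ranking produced by a rescue is correct.

Suppose the pilot ranking of $b$ is wrong, and let $i$ be its first wrong position. Then (2) gives $Z=\Omega(n_0)$, so $Z\ge2g$. Arm $i$ appears after the worse arm $\sigma_b(i)$. If $x_{b,i}>g$ and $x_{b,i}+g\ge Z$, both true means lie in their intervals, and the test fails. A passed test in epoch $h$ therefore implies $x_{b,i}\le\max\{g,Z-g\}=\log Y$, and so

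$$P^{h+1}\le Y\hat\lambda_{b,i}.\tag{3}$$

The rounds with level at least $i$ are the multiples of at most $2^M$ numbers, each at least $\hat\lambda_{b,i}$. Such an epoch therefore contains at most $2^MY$ of them.

(a) Count pilot activations, calls and the rounds just described. An epoch without a rescue has at most $X=\lceil M(H_0+M+2^MY)\rceil$ spoiled triggers. At most $M$ epochs contain a rescue, and there are fewer than $M^2$ pairs. Put

$$H=2\rho\,\rho!\,(X+1)P^{M^2+M+1}\ge\max\{H_0,Y\}.$$

Apply Lemma 6 repeatedly with $y=\ell(b,c)$. All pairs are settled in any epoch with $P^h\ge Hy$. Then $\hat\ell_b(c)$ divides $\ell(b,c)$, and Lemma 5 gives equality.

(b) A round in which some level is below the rank is, by (a), a multiple of some $\ell(b,c)$ smaller than $PH\ell(b,c)$. There are at most $M^2PH$ such rounds. Pilots account for at most $MH_0$ more.

It remains to consider an epoch $h$ in which $b$ uses a wrong pilot ranking with first wrong position $i$. We claim that $P^{h-1}<H\lambda_{b,i}$. Otherwise, by (a), in epoch $h-1$ the pilot was over and $\hat\lambda_{b,i}=\lambda_{b,i}$. The test passed in that epoch, because the ranking is still in use. Then (3) gives $P^h\le Y\lambda_{b,i}\le P^{h-1}$, a contradiction.

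So the ranking is used only before round $P^2H\lambda_{b,i}$. At most $2^MP^2H$ of those rounds give $b$ a rank of at least $i$. ∎

If a trigger is not faulty and has no shout, its session has no participants. A trigger and its session together occupy at most $p$ rounds. A nonfaulty round consisting of default pulls has zero regret. Hence

$$R(T)\le Mp\,(\#\text{faulty rounds}+\#\text{shouts})+(\text{regret of rounds with a batch pull}).\tag{4}$$

The numbers of shouts and batch pulls are always $L^{O(1)}$. Thus $R(T)\le L^{O(1)}Y$ when $Z\le2L$, and $R(T)\le MT$ in all cases. Integrating the tail bound in (2) gives $\mathbb E[e^{\min\{Z,2L\}}]=L^{O(1)}$. Therefore

$$\mathbb E\big[R(T)\mathbf 1\{Z>L^{0.3}\}\big]\le L^{O(1)}\big(e^{-L^{0.3}}+e^{-g}+T^{-1}\big)=o(1).\tag{5}$$

**From now on assume $Z\le L^{0.3}$.** Then $Y=1$, all pilot estimates have error at most $L^{-1/4}$, and all pilot rankings are correct. Since $x_{b,i}\le L+\log P$, every computed demand satisfies

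$$D_b(k)=\max_{i<k}\frac{x_{b,i}}{\mathrm{kl}(\mu_k,\mu_i)}+O(L^{3/4})=O(L).\tag{6}$$

Work epoch $n$ starts at round $y_n=P^{ns}$. Call it *calm* if $[y_{n-1},y_{n+1}]$ contains none of the numbers $\ell(S)$. Call it *steady* if $n>M$ and work epochs $n-M,\dots,n$ are all calm. There are fewer than $2^M$ numbers $\ell(S)$, so all but $O(1)$ work epochs are steady.

The *clusters* at $n$ are the connected components of the graph on $\{b:\theta_b\le y_n\}$ that joins $b$ and $c$ when $\ell(b,c)\le y_n$. The *crowd size* of a cluster $C$ is $\omega=\max\{i:\ell_i(C)\le y_n\}$. A *buyer* is a member with $\omega_b=\omega$. Below, the state at the start of an epoch means the state after step 3.

**Lemma 8.** *Let $n$ be steady, with no rescue up to and including work epoch $n$. Let $C$ be a cluster at $n$ with crowd size $\omega$.*

(a) *At the start of work epoch $n$, every member has records and values $\hat\omega,\hat D$ at least as large as those of any member at the start of work epoch $n-M$. All its information originates in $C$.*

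(b) *Every member has $\hat\omega_b=\omega$, and a buyer exists. Clusters, crowd sizes and buyers are unchanged along consecutive steady epochs.*

(c) *Every buyer completes its batches without collision. A round with a batch pull of $k$ has regret $\mu_\omega-\mu_k$.*

(d) *After the epoch, for each $k\le\omega$, some member has a full record of $k$.*

*Proof.* Consider a calm work epoch $n'\in[n-M,n]$. Every $\ell(S)\le y_{n'+1}$ is less than $y_{n'}/P^s$, and $P^s$ exceeds every fixed power of $L$. By Lemma 7(a), all members have finished their pilots, and their current estimates satisfy

$$\mathcal M_b(t)=\mathcal M(t)\cap[b]\quad\text{for all }t\le y_{n'+1}\text{ with }\theta_b\mid t.$$

By Lemma 4(a), each such $\ell(S)$ has at least $\lfloor P^s/2\rfloor$ multiples among the triggers of the epoch, and at least as many of colour 4.

(a) For each edge $c<b$, agent $b$ places its call on the default arm of $c$. Agent $c$ either collides or is itself shouting, so both participate. Information thus crosses every edge in both directions in each calm work epoch. The graph is unchanged over these epochs, and $C$ has diameter less than $M$. Conversely, messages before round $y_n$ pass only between agents that have met, so none has entered $C$ from outside.

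(b) A value $\omega_a$ computed by this time certifies that at least $\omega_a$ agents, including $a$, were active together by round $y_n$. For $a\in C$ it is therefore at most $\omega$. Choose $S\subseteq C$ with $|S|=\omega$ and $\ell(S)\le y_n$. Its highest-indexed member $b$ has $\omega_b=\omega$ already in work epoch $n-M$, and (a) spreads this value. The last assertion holds because no $\ell(S)$ lies between consecutive calm epochs.

(c) Let $b$ be a buyer, and let $t$ be a multiple of $\lambda_{b,\omega}$ of colour 4 in the epoch. Calmness gives $\mathcal M(t)\subseteq C$ and $|\mathcal M(t)|\le\omega$. So $b$ has rank exactly $\omega$. The other active agents have smaller ranks and cannot be making batch pulls. They pull arms $1,\dots,\omega-1$, which proves the claim.

(d) At least $n_1$ of these rounds are not used for batches. In each of them, the same $\omega$ agents observe arms $1,\dots,\omega$. ∎

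**Lemma 9.** *No rescue occurs.*

*Proof.* Suppose there is no rescue before epoch $h$. Fix an agent $b$ that runs its test in this epoch and an index $i$ with $x=x_{b,i}>g$. Then $\lambda_{b,i}\le P^{h+1}e^{-x}$.

The interval $[P^{h+1}e^{-g},P^h)$ contains $\Omega(g/(s\log P))$ starts of work epochs. Since only $O(1)$ are not steady, it contains a run of at least $L^{0.15}$ consecutive steady ones. During this run, $b$ lies in a fixed cluster with crowd size $\omega\ge i$.

For $k\le\omega$, parts (a) and (d) of Lemma 8 give $N_b(k)\ge n_1$ by the end of the run.

Let $k>\omega$ and write $\kappa=\mathrm{kl}(\mu_k,\mu_i)$. At the start of the run, $\hat\lambda_{b,i}=\lambda_{b,i}$, so the value of $x_{b,i}$ there is at least $x-g$. By (6), $D_b(k)\ge x/\kappa-q/2$. Within $M$ work epochs, a buyer has $\hat D(k)$ at least this large.

From then on, the buyer's count for $k$ grows by at least $q$ in every work epoch until it reaches $x/\kappa+q/2$. The cap $n_1$ does not interfere, because this target is $O(L)$. Reaching it takes $O(L/q)=O(L^{0.1})$ work epochs, and the records reach $b$ within $M$ more. Counts never decrease, so in epoch $h$

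$$N_b(k)\ge x/\kappa+q/2.$$

We now check the test. For $k\le\omega$, (2) and Pinsker's inequality place $I_k(x+g)$ within $\eta=O(L^{-1/2})$ of $\mu_k$. These intervals are disjoint and correctly ordered.

For $k>\omega$, (2) gives $|\hat\mu_b(k)-\mu_k|\le L^{-0.3}$. Hence $\hat\mu_b(k)<\mu_i-\eta$, and

$$N_b(k)\,\mathrm{kl}(\hat\mu_b(k),\mu_i-\eta)\ge(x+\kappa q/2)\big(1-O(L^{-0.3})\big)>x+g.$$

So $I_k(x+g)$ lies strictly below $\mu_i-\eta$, and hence below the intervals of arms $1,\dots,i$. The test passes, and induction on $h$ completes the proof. ∎

**Lemma 10.** *For $j<k$, let $Q_{j,k}$ count the batch pulls of $k$ made in steady epochs by clusters of crowd size at most $j$. Then*

$$Q_{j,k}\le\max_{\mathcal P}\sum_{C\in\mathcal P}d_{j,k}(C)+O(q).$$

*Proof.* Consider the pairs $(n,C)$ that contribute to $Q_{j,k}$. Clusters only grow, so any two of these sets are disjoint or nested. The maximal ones are therefore disjoint. Fix a maximal $C$ and the last $n$ for which $(n,C)$ contributes. All counted pulls by members of $C$ occur no later than work epoch $n$.

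Some buyer $b$ starts that epoch with $N_b(k)<\hat D_b(k)+q<n_1$. None of its records for $k$ is full. By Lemma 8(a), they include all observations of $k$ made by members of $C$ before work epoch $n-M$. Counted pulls are observations by Lemma 8(c). Their number within $C$ is thus at most

$$\hat D_b(k)+q+M(M+1)q.$$

The value $\hat D_b(k)$ is a demand computed by some $a\in C$ no later than work epoch $n$. If $x_{a,i}>0$ at that time, then $\hat\lambda_{a,i}<Py_n\le y_{n+1}$. At least $i$ agents, including $a$, are active in round $\hat\lambda_{a,i}$. By calmness, they were already active together before round $y_n$. Hence they belong to $C$, and we have $i\le j$ and $\hat\lambda_{a,i}\ge\ell_i(C)$.

Also $\tau_j(C)\ge y_n$, since $y_n\le T$ and $C$ is a cluster of crowd size at most $j$. Therefore

$$x_{a,i}\le\log^+\big(\tau_j(C)/\ell_i(C)\big)+\log P.$$

By (6), $\hat D_b(k)\le d_{j,k}(C)+O(q)$. Sum over the maximal sets and complete them to a partition. The added terms are nonnegative. ∎

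**Proof of Theorem 1.** On the event $Z\le L^{0.3}$, Lemma 9 shows that the only shouts are the pilot shouts and $O(\sqrt L)$ calls. By Lemma 7, the first term of (4) is $\tilde O(n_0)=O(q)$. Batches in the $O(1)$ work epochs that are not steady cost $O(q)$.

By Lemma 8(c) and the identity $\mu_\omega-\mu_k=\sum_{\omega\le j<k}(\mu_j-\mu_{j+1})$, the remaining batches cost

$$\sum_{j<k}(\mu_j-\mu_{j+1})Q_{j,k}\le V+O(q).$$

The inequality is Lemma 10. Adding (5) proves the first claim.

With a free channel, let all agents also exchange their records and values $\hat\omega,\hat D$ after each work epoch. Lemmas 4–7 are unchanged. Lemmas 8–10 hold with $[M]$ as the only cluster, since Lemma 8(a) is then immediate. The resulting bound is $V_{\rm c}+O(q)$. ∎

### 7.2 Proof for the Lower Bound

Put $m=|\mathcal M(t)|$ and $\mu_{K+1}=0$. Summation by parts shows that the regret of round $t$ is

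$$\sum_{j=1}^K(\mu_j-\mu_{j+1})\big(\min\{j,m\}-|B_t\cap[j]|\big).\tag{7}$$

Every term is nonnegative. For $j\ge m$, the last factor is at least $|B_t\setminus[j]|$, because $|B_t|\le m$. Hence

$$R(T)\ge\sum_{j<k}(\mu_j-\mu_{j+1})\,\#\{t\le T:|\mathcal M(t)|\le j,\ k\in B_t\}.\tag{8}$$

Fix $j<k$ and a nonempty $C\subseteq[M]$, and write $\tau=\tau_j(C)$. Let $N(C)$ count the observations of $k$ made by members of $C$ in rounds $t<\tau$. Whenever a member of $C$ is active in such a round, $\mathcal M(t)\subseteq C$ and $|\mathcal M(t)|\le j$. For every partition $\mathcal P$, the count in (8) is therefore at least $\sum_{C\in\mathcal P}N(C)$. There are finitely many choices of $j$, $k$ and $C$, so it suffices to prove

$$\mathbb E[N(C)]\ge d_{j,k}(C)-o(L).\tag{9}$$

Fix $i\le j$. We need only consider horizons for which $\tau>\ell_i(C)$. The number $n$ of positive multiples of $\ell_i(C)$ below $\tau$ is then at least $\tau/(2\ell_i(C))$. Each of these rounds has between $i$ and $j$ active agents, all in $C$. Let $E$ be the event that $k\in B_t$ in at least half of them.

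Form an instance $\mu'$ by raising the mean of arm $k$ to $\mu_i+\varepsilon<1$. Choose $\varepsilon>0$ small enough that the means remain distinct and $k$ becomes the $i$-th best arm. Let $\gamma>0$ be the smallest difference between two means in either instance.

Apply the term $j=m$ of (7) to each instance, in its own order. In each of the $n$ rounds, having $k\in B_t$ costs at least $\gamma$ under $\mu$. Having $k\notin B_t$ costs at least $\gamma$ under $\mu'$.

Before round $\tau$, members of $C$ interact with no outsider. Their joint history, together with all internal randomness, is thus the history of a single learner, and it determines $E$. The chain rule and the Bretagnolle–Huber inequality give

$$\mathbb E_\mu[R(T)]+\mathbb E_{\mu'}[R(T)]\ge\frac{\gamma n}{4}\exp\big(-\mathbb E_\mu[N(C)]\,\mathrm{kl}(\mu_k,\mu_i+\varepsilon)\big).$$

The left side is at most $T^{o(1)}$. Taking logarithms yields

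$$\mathbb E_\mu[N(C)]\,\mathrm{kl}(\mu_k,\mu_i+\varepsilon)\ge\log\big(\tau/\ell_i(C)\big)-o(L).$$

The logarithm is at most $L$, so we may let $\varepsilon\downarrow0$ after $T\to\infty$. Maximizing over $i$ proves (9).

With a free channel, the argument still applies to $C=[M]$ and gives $V_{\rm c}$. This proves Theorem 2. ∎

### 7.3 Proof for the Properties of the Formula

**(i)** If $C\ne[M]$ or $j<M$, then $\tau_j(C)\le\Lambda$, so $d_{j,k}(C)=O(\log\Lambda)$. For $M\le j<k$,

$$\frac{L-\log\Lambda}{\mathrm{kl}(\mu_k,\mu_M)}\le d_{j,k}([M])\le\frac{L}{\mathrm{kl}(\mu_k,\mu_M)}.$$

Summing the weights $\mu_j-\mu_{j+1}$ over $M\le j<k$ gives the claim.

**(ii)** Let $\theta_a$ divide every period. If $a\notin C$, then $\tau_j(C)\le\min_{b\in C}\ell(a,b)=\ell_1(C)$, so $d_{j,k}(C)=0$.

Suppose $a\in C$. A set $S$ of $j+1$ agents either lies in $C$, or contains some $c\notin C$ and has $\ell(S)\ge\theta_c=\ell(a,c)$. In both cases $\ell(S)\ge\tau_j(C)$. Thus $\tau_j(C)\le\tau_j([M])$. Since also $\ell_i(C)\ge\ell_i([M])$, we get $d_{j,k}(C)\le d_{j,k}([M])$.

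**(iii)** Let $\beta=\theta_2/\gcd(\theta_1,\theta_2)$. For every $j<k$, the partition into singletons has value $\log(\alpha\beta)/\mathrm{kl}(\mu_k,\mu_1)$. For $j=1$, the one-block partition has value $\log\beta/\mathrm{kl}(\mu_k,\mu_1)$. For $j\ge2$, it has value at least $\log(T/\theta_1)/\mathrm{kl}(\mu_k,\mu_1)$, and $T/\theta_1\ge\alpha\beta$. Only the terms with $j=1$ therefore contribute to $V-V_{\rm c}$, which gives the formula.

For periods $(n,n,n+1)$, the block $\{3\}$ gives

$$V\ge\frac{\mu_1-\mu_2}{\mathrm{kl}(\mu_2,\mu_1)}\log n.$$

The coefficient tends to infinity as $\mu_1\downarrow\mu_2$ with the other means fixed. In $V_{\rm c}$, the terms with $j=1$ vanish because $\ell_1([3])=\ell_2([3])=n$. The other terms have $k\ge3$, and they are at most a constant times $\log n$, uniformly as $\mu_1\downarrow\mu_2$.

**(iv)** Let $b$ have the shortest period in $C$. Then $\ell_1(C)=\theta_b$ and $\tau_1(C)\le\tau_1(\{b\})$, so $d_{1,2}(C)\le d_{1,2}(\{b\})$. The partition into singletons is therefore optimal, which gives the stated expression.

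The upper bound uses the double counting of Plotkin (1960). For each prime power $\pi^r$ dividing $\Lambda$, with $r\ge1$, let $w(\pi^r)$ be the number of periods it divides. Bounding each minimum by an average gives

$$(M-1)F\le\sum_{b\ne c}\log\frac{\ell(b,c)}{\theta_b}=\sum_{\pi^r\mid\Lambda}w(\pi^r)\big(M-w(\pi^r)\big)\log\pi\le\lfloor M^2/4\rfloor\log\Lambda.$$

For sharpness, assign a distinct prime in $[n,2n]$ to each subset of $[M]$ of size $\lfloor M/2\rfloor$. This is possible for large $n$. Let $\theta_b$ be the product of the primes whose subsets contain $b$. As $n\to\infty$, every ordered pair of distinct agents satisfies

$$\log\frac{\ell(b,c)}{\theta_b}=\Big(\frac{\lfloor M^2/4\rfloor}{M(M-1)}+o(1)\Big)\log\Lambda.$$

Summing over $b$ shows that the constant is sharp. This proves Theorem 3. ∎

## References

Anantharam, V.; Varaiya, P.; and Walrand, J. 1987. Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I: I.I.D. rewards. *IEEE Transactions on Automatic Control*, 32(11).

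Arroues-Paykin, S.; Boursier, E.; and Perchet, V. 2026. Approximating optimal policies in heterogeneous asynchronous multi-player bandits. arXiv:2610.18514.

Boursier, E.; and Perchet, V. 2019. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. In *NeurIPS*.

Chen, Y.-Z. J.; Yang, L.; Wang, X.; Liu, X.; Hajiesmaili, M.; Lui, J. C. S.; and Towsley, D. 2023. On-demand communication for asynchronous multi-agent bandits. In *AISTATS*.

Fan, J.; Zhao, C.; Li, S.; and Wang, S. 2025. Decentralized asynchronous multi-player bandits. arXiv:2509.25824.

Garivier, A.; and Cappé, O. 2011. The KL-UCB algorithm for bounded stochastic bandits and beyond. In *COLT*.

Jin, T.; Xu, P.; Xiao, X.; and Gu, Q. 2021. Double explore-then-commit: Asymptotic optimality and beyond. In *COLT*.

Lai, T. L.; and Robbins, H. 1985. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1).

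Lattimore, T.; and Szepesvári, C. 2020. *Bandit Algorithms*. Cambridge University Press.

Liu, S.; Chen, C.; and Zhang, Z. 2015. Regret vs. communication: Distributed stochastic multi-armed bandits and beyond. arXiv:1504.03509.

Plotkin, M. 1960. Binary codes with specified minimum distance. *IRE Transactions on Information Theory*, 6(4).

Rado, R. 1933. Studien zur Kombinatorik. *Mathematische Zeitschrift*, 36.

Richard, H.; Boursier, E.; and Perchet, V. 2023. Constant or logarithmic regret in asynchronous multiplayer bandits. arXiv:2305.19691.

Wang, P.-A.; Proutiere, A.; Ariu, K.; Jedra, Y.; and Russo, A. 2020. Optimal algorithms for multiplayer multi-armed bandits. In *AISTATS*.

Wang, X.; Yang, L.; Chen, Y.-Z. J.; Liu, X.; Hajiesmaili, M.; Towsley, D.; and Lui, J. C. S. 2023. Exploration for free: How does reward heterogeneity improve regret in cooperative multi-agent bandits? In *UAI*.

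Yang, L.; Chen, Y.-Z. J.; Pasteris, S.; Hajiesmaili, M.; Lui, J. C. S.; and Towsley, D. 2021. Cooperative stochastic bandits with asynchronous agents and constrained feedback. In *NeurIPS*.

Zhou, D.; Wang, X.; Yang, L.; and Gao, Y. 2025. Distributed algorithms for multi-agent multi-armed bandits with collision. arXiv:2510.06683.
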